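\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\proj}{proj}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Convergence Proof for Wasserstein Distributionally Robust Nash Equilibrium Seeking: A Frozen-Adversary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Wang, Pantazis, Grammatico, Zavlanos and Johansson for games with Wasserstein penalties. We freeze each adversary at its equilibrium response and control the resulting error by one two-sided inequality. This removes the differentiability theorem for the robust costs, the variational inequality reformulation, and the monotonicity analysis of the robust game. The argument recovers the $\mathcal{O}(1/\sqrt{T}+\epsilon)$ bound with its explicit constants, under a weaker condition on the penalties. It also allows individual step sizes and improves $\epsilon$ to $\epsilon^2$.
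\end{abstract}

\noindent\textbf{Keywords:} Distributionally robust games, Wasserstein penalties, Nash equilibrium seeking, stochastic gradient methods.

\section{Introduction}

\subsection{Motivation}

Competing agents who learn from small private data sets have reason to distrust their data, each to a different degree. One way to model this is to give every agent an adversary that may move its samples at a price. \citet{Sinha2018} analyze this penalized form of Wasserstein robustness for a single learner. \citet{Wang2025} extend it to games and propose a projected stochastic gradient method whose inner maximizations are solved to accuracy $\epsilon$. Their main result, Theorem~13, bounds the mean squared distance to the equilibrium, averaged over $T$ iterations, by $\mathcal{O}(1/\sqrt{T}+\epsilon)$.

Their proof has four stages. First, Lemma~1 of \citet{Sinha2018} is adapted to show that the robust costs are differentiable and that the worst-case samples are Lipschitz in the decisions. Second, the game is turned into a variational inequality by means of \citet[Proposition~1.4.2]{FacchineiPang2003}. Third, the robust pseudo-gradient is shown to be strongly monotone. Fourth, the algorithm is treated as a biased stochastic method for that mapping. For other robust games, \citet{Alizadeh2025} and \citet{Velasevic2026} study the monotonicity of a joint mapping of the agents and their adversaries.

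The work closest in method to ours concerns decision-dependent distributions. \citet{DrusvyatskiyXiao2020} freeze the distribution at an equilibrium, regard the discrepancy as a bias proportional to the distance from that point, and reduce convergence to a regret bound. \citet{Narang2022} carry the frozen-distribution viewpoint over to games, under a root-sum-square condition of the same form as \eqref{eq:threshold} below. We borrow this viewpoint. In those papers, Lipschitz dependence of the distribution is assumed, and the target point solves the frozen problem by definition. In a robust game both facts need proof. We obtain them together by comparing quadratic growth with a Lipschitz perturbation, a classical device of sensitivity analysis \citep[Proposition~4.32]{BonnansShapiro2000}. Trapping a value function between smooth functions to get a first-order condition is also a known idea \citep{ClausenStrub2020}. Our last step is the projection estimate of \citet{Zinkevich2003}, which the original proof uses as well.

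\subsection{Main contributions}

\begin{enumerate}
\item \textbf{An elementary proof:} We derive the convergence theorem from the single inequality \eqref{eq:sandwich}, applied only with the equilibrium as base point. The robust costs are never differentiated, so there is no robust pseudo-gradient to construct or analyze. The movement of the adversary and the error of the inner solver, treated in separate stages by \citet{Wang2025}, become one error term. The proof invokes none of the results cited above. Beyond basic convexity, it uses the mean value inequality and the nonexpansiveness of projections.

\item \textbf{A stronger statement from the same argument:} The proof yields the original explicit bound under a weaker condition on the penalties and with individual step sizes. Its last line also gives $\mathcal{O}(1/\sqrt{T}+\epsilon^2)$, with no bound on the diameter of the decision sets.
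\end{enumerate}

\section{Problem Formulation}

We use the model of \citet{Wang2025}. All norms are Euclidean. Agent $i\in\mathcal{N}=\{1,\dots,N\}$ chooses $x_i\in X_i\subseteq\RR^n$, and we write $x=(x_i,x_{-i})\in X=\prod_i X_i$. Its cost $f_i(x,\xi_i)$ depends on an uncertain parameter $\xi_i\in\Xi_i\subseteq\RR^m$. The agent holds finitely many samples of this parameter, with empirical distribution $\hat{\PP}_i$. Given a transport cost $c:\RR^m\times\RR^m\to\RR$ and a penalty $\lambda_i>0$, let
\begin{equation}\label{eq:costs}
h_i(x,\xi_i,z)=f_i(x,\xi_i)-\lambda_i c(\xi_i,z),
\qquad
H_i(x)=\EE_{z\sim\hat{\PP}_i}\Big[\max_{\xi_i\in\Xi_i}h_i(x,\xi_i,z)\Big].
\end{equation}
The solution concept is that of \citet[Definition~3]{Wang2025}.

\begin{definition}
A point $x^*\in X$ is a distributionally robust Nash equilibrium (DRNE) if $H_i(x^*)\le H_i(x_i,x^*_{-i})$ for all $i\in\mathcal{N}$ and $x_i\in X_i$. \hfill$\square$
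\end{definition}

\section{Distributionally Robust Nash Equilibrium Seeking}

\subsection{Freezing the Adversary}

We begin with the inner maximization.

\begin{assumption}\label{as:convex}
For every $i\in\mathcal{N}$:
\begin{enumerate}[label=\alph*)]
\item $X_i$ and $\Xi_i$ are nonempty, closed and convex;
\item $f_i$ is differentiable, and $f_i(x,\cdot)$ is concave on $\Xi_i$ for each $x\in X$;
\item $c(\cdot,z)-\|\cdot\|^2$ is convex for each $z$, as it is for $c(\xi,z)=\|\xi-z\|^2$. \hfill$\square$
\end{enumerate}
\end{assumption}

The function $\phi=h_i(x,\cdot,z)$ is then continuous, and $\phi+\lambda_i\|\cdot\|^2$ is concave on $\Xi_i$. Hence $\phi$ has compact superlevel sets and attains its maximum at some $u\in\Xi_i$. For $\xi\in\Xi_i$ and $s\in(0,1)$, the same concavity gives
\[
\phi(u)\ge\phi\big((1-s)u+s\xi\big)\ge(1-s)\phi(u)+s\phi(\xi)+\lambda_i s(1-s)\|u-\xi\|^2 .
\]
Rearranging, dividing by $s$ and letting $s\downarrow0$, we get
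\begin{equation}\label{eq:growth}
h_i(x,u,z)-h_i(x,\xi,z)\ge\lambda_i\|u-\xi\|^2 .
\end{equation}
In particular, the maximizer is unique. We denote it by $M_i(x,z)$.

\begin{assumption}\label{as:lip}
For all $i\in\mathcal{N}$, $x,y\in X$ and $\xi_i,\xi_i'\in\Xi_i$,
\begin{align}
\|\nabla_{\xi_i}f_i(x,\xi_i)-\nabla_{\xi_i}f_i(y,\xi_i)\|&\le L_{\xi_i}\|x-y\|,\label{eq:Lxi}\\
\|\nabla_{x_i}f_i(x,\xi_i)-\nabla_{x_i}f_i(x,\xi_i')\|&\le L_{x_i}\|\xi_i-\xi_i'\|.\label{eq:Lx}
\end{align}
\end{assumption}

Our only lemma measures what an adversary loses at $x$ if it keeps playing its best response to $y$.

\begin{lemma}\label{lem:sandwich}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} hold. For $x,y\in X$, put $u=M_i(x,z)$ and $v=M_i(y,z)$. Then
\begin{equation}\label{eq:sandwich}
\lambda_i\|u-v\|^2\;\le\;h_i(x,u,z)-h_i(x,v,z)\;\le\;L_{\xi_i}\|x-y\|\,\|u-v\|-\lambda_i\|u-v\|^2 .
\end{equation}
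Consequently,
\begin{align}
\|u-v\|&\le\frac{L_{\xi_i}}{2\lambda_i}\|x-y\|,\label{eq:move}\\
h_i(x,u,z)-h_i(x,v,z)&\le\frac{L_{\xi_i}^2}{4\lambda_i}\|x-y\|^2.\label{eq:loss}
\end{align}
\end{lemma}

\noindent\emph{Proof}: The left inequality in \eqref{eq:sandwich} is \eqref{eq:growth} at $x$. For the right one, write
\[
h_i(x,\cdot,z)=h_i(y,\cdot,z)+\big[f_i(x,\cdot)-f_i(y,\cdot)\big]
\]
and move from $v$ to $u$. The first term falls by at least $\lambda_i\|u-v\|^2$, by \eqref{eq:growth} at $y$. The bracket rises by at most $L_{\xi_i}\|x-y\|\|u-v\|$, by \eqref{eq:Lxi} and the mean value inequality. Comparing the two ends of \eqref{eq:sandwich} gives \eqref{eq:move}. Maximizing its right end over $\|u-v\|$ gives \eqref{eq:loss}. \hfill$\blacksquare$

\subsection{Average Convergence Guarantees}

Let $G(x,\xi)=\col\big(\nabla_{x_i}f_i(x,\xi_i)\big)_{i\in\mathcal{N}}$ be the pseudo-gradient of the original, non-robust costs.

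\begin{assumption}\label{as:mono}
For all $x,y\in X$ and $\xi\in\prod_i\Xi_i$, we have $\langle G(x,\xi)-G(y,\xi),x-y\rangle\ge\mu\|x-y\|^2$, where
\begin{equation}\label{eq:threshold}
\mu>\kappa:=\bigg(\sum_{i=1}^N\Big(\frac{L_{x_i}L_{\xi_i}}{2\lambda_i}\Big)^2\bigg)^{1/2}.
\end{equation}
\end{assumption}

\citet{Wang2025} use the condition $\mu>\sqrt{N}\mu_\xi$ with $\mu_\xi=\max_i L_{x_i}L_{\xi_i}/(2\lambda_i)$. It implies \eqref{eq:threshold}, because $\kappa\le\sqrt{N}\mu_\xi$. Algorithm~\ref{alg} is their method, with the inner accuracy measured as in their proof.

\begin{algorithm}[ht]
\caption{DRNE seeking \citep{Wang2025}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_1\in X$, step sizes $\eta_i>0$, accuracies $\epsilon_i\ge0$.
\For{$t=1,2,\dots$ and each $i\in\mathcal{N}$}
\State Sample $z_{i,t}\sim\hat{\PP}_i$, independently of the earlier iterations.
\State Select (measurably) $\bar z_{i,t}\in\Xi_i$ with $\|\bar z_{i,t}-M_i(x_t,z_{i,t})\|\le\epsilon_i$.
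\State Set $g_{i,t}=\nabla_{x_i}f_i(x_t,\bar z_{i,t})$ and $x_{i,t+1}=\proj_{X_i}(x_{i,t}-\eta_i g_{i,t})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}, \ref{as:lip} and~\ref{as:mono} hold, let $x^*$ be a DRNE, and suppose that $\|g_{i,t}\|\le U$ for all $i$ and all $t\le T$. Put
\[
\bar\mu=\mu-\kappa,\qquad
b=\Big(\sum_{i=1}^N L_{x_i}^2\epsilon_i^2\Big)^{1/2},\qquad
R_T=\sum_{i=1}^N\Big(\frac{\|x_{i,1}-x_i^*\|^2}{2\eta_iT}+\frac{\eta_iU^2}{2}\Big).
\]
If $X$ has diameter at most $D$, then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\EE\|x_t-x^*\|^2\le\frac{R_T+Db}{\bar\mu}.
\end{equation}
Whether or not $X$ is bounded,
\begin{equation}\label{eq:main2}
\frac1T\sum_{t=1}^T\EE\|x_t-x^*\|^2\le\frac{2R_T}{\bar\mu}+\frac{b^2}{\bar\mu^2}.
\end{equation}
For $\eta_i=1/\sqrt{T}$ and $\epsilon=\sum_i\epsilon_i$, these bounds are $\mathcal{O}(1/\sqrt{T}+\epsilon)$ and $\mathcal{O}(1/\sqrt{T}+\epsilon^2)$, respectively. \hfill$\square$
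\end{theorem}

\noindent\emph{Proof}: Freeze adversary $i$ at its equilibrium response $v_i(z)=M_i(x^*,z)$.

\medskip\noindent\emph{Step 1: no agent has a descent direction against its frozen adversary.}
Fix $i$ and $x_i\in X_i$. For $s\in(0,1]$, let $x^s=(x_i^*+s(x_i-x_i^*),x_{-i}^*)$. By the definition of a DRNE and \eqref{eq:loss},
\[
0\le H_i(x^s)-H_i(x^*)\le\EE_{z\sim\hat{\PP}_i}\big[f_i(x^s,v_i(z))-f_i(x^*,v_i(z))\big]+\frac{L_{\xi_i}^2}{4\lambda_i}\,s^2\|x_i-x_i^*\|^2,
\]
where the transport costs have cancelled. The expectation is a finite sum, so dividing by $s$ and letting $s\downarrow0$ gives
\begin{equation}\label{eq:foc}
\EE_{z\sim\hat{\PP}_i}\big\langle\nabla_{x_i}f_i(x^*,v_i(z)),\,x_i-x_i^*\big\rangle\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: the algorithm nearly plays against the frozen adversaries.}
Write $r_t=\|x_t-x^*\|$, $g_t=\col(g_{i,t})_i$ and $w_t=\col(v_i(z_{i,t}))_i$. By \eqref{eq:move},
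\[
\|\bar z_{i,t}-v_i(z_{i,t})\|\le\epsilon_i+\frac{L_{\xi_i}}{2\lambda_i}r_t .
\]
Hence $\|g_t-G(x_t,w_t)\|\le b+\kappa r_t$, by \eqref{eq:Lx} and the triangle inequality in $\RR^N$. Assumption~\ref{as:mono} now gives
\begin{equation}\label{eq:drift}
\begin{aligned}
\langle g_t,x_t-x^*\rangle&\ge\langle G(x_t,w_t),x_t-x^*\rangle-(b+\kappa r_t)r_t\\
&\ge\langle G(x^*,w_t),x_t-x^*\rangle+\bar\mu r_t^2-br_t .
\end{aligned}
\end{equation}
Each $z_{i,t}$ is independent of $x_t$, so the last inner product has nonnegative expectation by \eqref{eq:foc}.

\medskip\noindent\emph{Step 3: summation.}
Projections are nonexpansive, so $\|x_{i,t+1}-x_i^*\|^2\le\|x_{i,t}-\eta_ig_{i,t}-x_i^*\|^2$, and thus
\[
\langle g_{i,t},x_{i,t}-x_i^*\rangle\le\frac{\|x_{i,t}-x_i^*\|^2-\|x_{i,t+1}-x_i^*\|^2}{2\eta_i}+\frac{\eta_iU^2}{2}.
\]
Average over $t$, sum over $i$, and take expectations. The right side telescopes, and \eqref{eq:drift} yields
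\[
\frac1T\sum_{t=1}^T\EE\big[\bar\mu r_t^2-br_t\big]\le R_T .
\]
Now $br_t\le bD$ gives \eqref{eq:main}, and $br_t\le\bar\mu r_t^2/2+b^2/(2\bar\mu)$ gives \eqref{eq:main2}. The rates follow because $b\le\epsilon\max_iL_{x_i}$ and, for $\eta_i=1/\sqrt T$, $R_T=(r_1^2+NU^2)/(2\sqrt{T})$. \hfill$\blacksquare$

\medskip
The following remarks relate the theorem to the original statement. The proof does not depend on them.

\begin{remark}[The original theorem]\label{rem:source}\upshape
For $\eta_i=\eta$, the right side of \eqref{eq:main} is at most
\[
\frac{D^2}{2\eta\bar\mu T}+\frac{N\eta U^2}{2\bar\mu}+\frac{D\sum_iL_{x_i}\epsilon_i}{\bar\mu}.
\]
This is the final bound (20) of \citet{Wang2025}, with $\bar\mu$ at least as large as their constant $\mu-\sqrt{N}\mu_\xi$. Their Theorem~13 lists their Assumptions~5, 7 and~10, which are our conditions on $X_i$ and $f_i$ in Assumptions~\ref{as:convex} and~\ref{as:lip}. (They write \eqref{eq:Lxi} for $h_i$; the transport term cancels.) Our other hypotheses are used in their proof. It introduces $U$ and $D$, and it relies on their Assumption~11 with $\mu>\sqrt{N}\mu_\xi$. It also uses the $2\lambda_i$-strong concavity of the inner problem, asserted in their Lemma~6. Our conditions on $\Xi_i$ and $c$ serve only to make that problem solvable and strongly concave with this constant. \hfill$\square$
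\end{remark}

\begin{remark}[Other readings of the algorithm]\upshape
Suppose the inner problem is solved to within $\delta_i$ in objective value. By \eqref{eq:growth} we may take $\epsilon_i^2=\delta_i/\lambda_i$, and \eqref{eq:main2} gives $\mathcal{O}(1/\sqrt{T}+\sum_i\delta_i)$. The original rate therefore holds under either meaning of accuracy.

One may also replace $\hat{\PP}_i$, in both \eqref{eq:costs} and Algorithm~\ref{alg}, by any distribution under which $M_i(x,\cdot)$ is measurable and the maxima in \eqref{eq:costs} are integrable. Indeed, Assumption~\ref{as:mono} with $x_{-i}=y_{-i}$ shows that $f_i$ is convex in $x_i$. The difference quotients in Step~1 thus decrease as $s\downarrow0$. They are integrable by Lemma~\ref{lem:sandwich}, so \eqref{eq:foc} follows by monotone convergence. \hfill$\square$
\end{remark}

\begin{remark}[Existence and uniqueness]\upshape
Like the original theorem, ours takes $x^*$ as given. If $x'$ is also a DRNE, apply \eqref{eq:drift} with $x_t=x'$ and exact maximizers. The left side has nonpositive expectation by \eqref{eq:foc} at $x'$, so $x'=x^*$. For bounded $X$, existence follows from \citet[Theorem~1]{Rosen1965}: a game with nonempty compact convex decision sets and continuous costs, each convex in the agent's own decision, has a Nash equilibrium. Here $H_i$ is convex in $x_i$ as an average of maxima of convex functions. It is continuous at each $y\in X$ because, by Lemma~\ref{lem:sandwich}, $H_i(x)=\EE_{z\sim\hat{\PP}_i}h_i(x,M_i(y,z),z)+\mathcal{O}(\|x-y\|^2)$. \hfill$\square$
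\end{remark}

\section{Illustrative Examples}

Two examples show that the conditions on the penalties and on the transport cost, made explicit in Remark~\ref{rem:source}, cannot be omitted. In both, $X_i=[-1,1]$ and every agent has the single sample $z=0$. Both games have several equilibria. The conclusion of the theorem must then fail, since with $\epsilon=0$ it cannot hold for two different points $x^*$.

\subsection{The Condition on the Penalties}

Let $N\ge3$, $\Xi_i=\RR$, $c(\xi,z)=(\xi-z)^2$, $\lambda_i=1/2$, and
\[
f_i(x,\xi_i)=\frac{N-2}{2}x_i^2+\xi_i\Big(x_i-\sum_{j\ne i}x_j\Big).
\]
All hypotheses except \eqref{eq:threshold} hold, with $\mu=N-2$, $L_{x_i}=1$, $L_{\xi_i}=\sqrt{N}$ and $\kappa=N$. The robust cost
\[
H_i(x)=\frac{N-2}{2}x_i^2+\frac12\Big(x_i-\sum_{j\ne i}x_j\Big)^2
\]
is convex in $x_i$, with partial derivative $(N-1)x_i-\sum_{j\ne i}x_j$. Every point of $X$ with equal coordinates is therefore a DRNE. Since $\mu/\kappa=1-2/N$, condition \eqref{eq:threshold} cannot be relaxed to $\mu>\theta\kappa$ for any $\theta<1$ independent of $N$.

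\subsection{The Condition on the Transport Cost}

Let $N=2$, $\Xi_i=[0,1]$ and $\lambda_i=2$, and take the convex cost $c(\xi,z)=|\xi-z|$. With $j$ denoting the other agent, let
\[
f_i(x,\xi_i)=\tfrac12x_i^2+\xi_i(2+x_i-2x_j).
\]
All hypotheses except Assumption~\ref{as:convex}c) hold, with $\mu=1>\sqrt{10}/4=\kappa$. Here $H_i(x)=\frac12x_i^2+\max\{0,x_i-2x_j\}$, and both $(0,0)$ and $(-1,-1)$ are DRNEs.

\section{Conclusion}

The convergence theorem of \citet{Wang2025} follows from one comparison between an adversary's current response and its equilibrium response. Their values differ to second order in the distance to the equilibrium, which gives the first-order condition. Their positions differ to first order, and the monotonicity of the non-robust costs absorbs that error. The algorithm's update rule enters only through the regret bound of Step~3, so the argument applies to any other rule with such a bound.

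\begin{thebibliography}{99}

\bibitem[Alizadeh et~al.(2025)]{Alizadeh2025}
Alizadeh, Z., Farsi, A., and Jalilzadeh, A. (2025). Distributionally robust Nash equilibria via variational inequalities. arXiv:2510.17024.

\bibitem[Bonnans and Shapiro(2000)]{BonnansShapiro2000}
Bonnans, J.F. and Shapiro, A. (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer.

\bibitem[Clausen and Strub(2020)]{ClausenStrub2020}
Clausen, A. and Strub, C. (2020). Reverse calculus and nested optimization. \emph{Journal of Economic Theory}, 187, 105019.

\bibitem[Drusvyatskiy and Xiao(2020)]{DrusvyatskiyXiao2020}
Drusvyatskiy, D. and Xiao, L. (2020). Stochastic optimization with decision-dependent distributions. arXiv:2011.11173.

\bibitem[Facchinei and Pang(2003)]{FacchineiPang2003}
Facchinei, F. and Pang, J.S. (2003). \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer.

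\bibitem[Narang et~al.(2022)]{Narang2022}
Narang, A., Faulkner, E., Drusvyatskiy, D., Fazel, M., and Ratliff, L.J. (2022). Multiplayer performative prediction: Learning in decision-dependent games. arXiv:2201.03398.

\bibitem[Rosen(1965)]{Rosen1965}
Rosen, J.B. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33(3), 520--534.

\bibitem[Sinha et~al.(2017)]{Sinha2018}
Sinha, A., Namkoong, H., Volpi, R., and Duchi, J. (2017). Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571.

\bibitem[Velasevic et~al.(2026)]{Velasevic2026}
Velasevic, B., Lanzetti, N., and Mazumdar, E. (2026). Strategically robust multi-agent control. arXiv:2611.16388.

\bibitem[Wang et~al.(2025)]{Wang2025}
Wang, Z., Pantazis, G., Grammatico, S., Zavlanos, M.M., and Johansson, K.H. (2025). Wasserstein distributionally robust Nash equilibrium seeking with heterogeneous data: A Lagrangian approach. arXiv:2511.14048.

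\bibitem[Zinkevich(2003)]{Zinkevich2003}
Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proceedings of the 20th International Conference on Machine Learning}, 928--936.

\end{thebibliography}

\end{document}
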